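# Optimal rate of individual learning and condensation in social learning collectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much individual learning is best for a large collective in the restless bandit model of Mori, Nakayama and Hisakado. Each of $M$ good arms turns bad with probability $q_C/N$ per turn, where $N$ is the number of agents. An agent without a good arm copies with probability $p$ (success probability $q_O$) and otherwise searches (success probability $q_I<q_O$). Let $a=q_C/q_O$, and let $p^*$ maximize the stationary payoff. For $M=1$, the optimal number of explorers $N(1-p^*)$ is known to be of order $N^{1/2}$. We prove that for $M\ge N^{1/3}\ln N$ its exact order is $N^{1/3}$ if $a<1$ and $N^{1/(2+a)}$ if $a>1$. For fixed $M\ne a+1$ it is $N^{1/(2+\min(a,M-1))}$. The many-arm result rests on a condensed phase that mean field theory does not describe. If $N(1-p)=N^{\alpha+o(1)}$ with $0<\alpha<1$, and $M\ge N(1-p)\ln N$, then the arm of any fixed rank $j$ holds a macroscopic share of the agents. The mean log ratio of the sizes at ranks $j$ and $j+1$ tends to $1/(\alpha j)$.

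## I. Introduction

Copying is often a more reliable way to find a good option than searching alone. It produces no new information, however, so a population in a changing environment needs some members who explore [1]. This conflict appeared clearly in the social learning tournament on a restless multi-armed bandit (rMAB). Heavy copying was successful there, but a population of pure copiers did badly [2].

Mori, Nakayama and Hisakado [3] proposed a minimal model of such a population. Their mean field analysis gives a Yule distribution of agents over the good arms, with exponent $1+\gamma$, where $\gamma=1+(1-p)q_I/(pq_O)$. They estimated that this description requires $N>N_s$, with $\ln N_s\propto1/(\gamma-1)$. They associated smaller systems with an "echo chamber," in which the agents gather on one arm and the payoff falls. Nakayama et al. [4,5] then solved the case of one good arm as a game. Their formula for the Pareto optimum (Eq. (20) of [5]) gives $1-p^*$ of order $N^{-1/2}$. To our knowledge, the optimum has not been determined for any $M\ge2$.

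In this paper we ask how many explorers the collective needs when there are several good arms. A second known arm insures the agents against the loss of the first, and one might expect many arms to make exploration almost unnecessary. We show that the need still grows as a power of $N$. With many arms and $q_C<q_O$, the power is $1/3$, whatever the other parameters are. The optimum has $N\ll N_s$, so we must also describe the distribution of agents in that regime. It is neither the Yule distribution nor a concentration on a single arm.

Some ingredients come from other models. Exponential growth with random killing produces power laws [6], and a tail exponent below one is associated with condensation [7]. Here the growth rate is not a parameter, and the main difficulty is to find the value that the finite population selects. We measure a rank-size law by mean logarithmic gaps and compute them from a balance of flows, as is done for Atlas models [8]. We also use the gamma variables of the classical embedding of Pólya urns [9]. One test function is suggested by the fractional moment method for directed polymers [10].

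Section II recalls the model and reduces the problem to the probability that nobody knows a good arm. Section III estimates this probability for fixed $M$. Section IV describes the condensed phase. Section V treats many arms and determines the optimum. Section VI contains conclusions and open problems. The proofs for Sec. IV are in Appendix A.

## II. Model

We use the model of [3] without approximation. Fix $0<q_I<q_O\le1$ and $q=q_C>0$, and let $0\le p<1$. The state is $K=(K_1,\dots,K_M)$, where $K_m$ agents know good arm $m$. We write
$$N_1=\sum_mK_m,\qquad N_0=N-N_1,\qquad X=N_1/N,\qquad Y=1-X .$$
An arm is *known* if $K_m>0$, and $G$ is the number of known arms. We also put
$$A=pq_O,\quad B=(1-p)q_I,\quad \lambda=A+B,\quad \delta=q/N,\quad a=q/q_O,\quad n=NB .$$
Thus $n$ is $q_I$ times the number of explorers.

A turn has two stages. First, at most one agent learns an arm. Arm $m$ gains an agent by copying with probability $AYK_m/N_1$ (zero if $N_1=0$), and by search with probability $BY/M$. Second, each arm independently *changes* with probability $\delta$. It is then replaced by a new good arm, and $K_m$ becomes zero.

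The empty state can be reached from every state, so the stationary law is unique. Unless an initial state is specified, $\mathrm E$ and $\Pr$ refer to this law. We write $P_k=\Pr(G=k)$.

Throughout, $N$ is sufficiently large. Positive constants $c,C$ depend only on $q,q_I,q_O$ and on quantities declared fixed, and error terms are uniform in everything else. The notation $f\asymp g$ means $cg\le f\le Cg$.

Stationarity gives $\mathrm EN_1=(1-\delta)(\mathrm EN_1+\lambda\mathrm EY-AP_0)$. Hence the payoff is
$$\mathrm EX=\frac{\lambda-AP_0}{\lambda+q/(1-\delta)},\tag{1}$$
as found in [3] for $M=1$. Since $q_O-\lambda=(1-p)(q_O-q_I)$, the loss relative to the ideal payoff satisfies
$$\Delta(p)\equiv\frac{q_O}{q_O+q}-\mathrm EX\asymp\frac{1+n}{N}+P_0 .\tag{2}$$
Everything therefore depends on $P_0$.

In a turn, the mean number of known arms that change equals the mean number of newly known arms, which is at most $B$. In particular, $\mathrm EG\le n/q$. With Eq. (1) and Markov's inequality, this gives
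$$P_0\le\tfrac12\quad\Longrightarrow\quad\Pr\big(X\ge c,\ G\le C(1+n)\big)\ge c .\tag{3}$$

Let $r=AN_0/N_1$, with $r=0$ if $N_1=0$. This is the rate, per $N$ turns, at which an informed agent is copied. Let $e_m$ be the $m$th unit vector, and let $K^{-m}$ be $K$ with $K_m$ set to zero. For a function $F$ of the state, define
$$\mathcal DF=\sum_mK_m[F(K+e_m)-F(K)],\qquad \mathcal SF=\frac1M\sum_m[F(K+e_m)-F(K)],$$
$$\mathcal RF=\sum_m[F(K^{-m})-F(K)],\qquad\mathcal L=r\mathcal D+nY\mathcal S+q\mathcal R .$$

**Lemma 1.** *For every $F$,* $\ |\mathrm E\,\mathcal LF|\le C\,\dfrac{1+n}{N}\,\max|\mathcal RF|$.

*Proof.* The first stage changes $F$ by $(r\mathcal DF+nY\mathcal SF)/N$ on average. The second stage can be realized by removing each arm at rate one for a time $t=-\ln(1-\delta)$. It changes $\mathrm EF$ by $\int_0^t\mathrm E\,\mathcal RF(K^u)\,du$, where $K^u$ is the state at time $u$. The final state $K^t$ is stationary, and $\Pr(K^u\ne K^t)\le B$. The two mean changes cancel, and $Nt=q+O(1/N)$. ∎

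The choice $F=1_{G=0}$ gives
$$nP_0=qP_1+O\big((1+n)/N\big).\tag{4}$$

## III. Finite $M$ Case

We begin with an upper bound that is uniform in $M$.

**Lemma 2.** *Fix an integer $k\ge1$ with $k\ne a$. If $M\ge k+1$ and $n\ge1$, then $P_1\le C(n^{-\min(a,k)}+B)$.*

*Proof.* Put $h=1/(1+nY)$ and $\sigma_j=\mathrm E(h^{j-1};G\le j)$. For $1\le j\le k$, take $F=(j+1-G)_+h^j$.

When an agent learns an arm, $h$ becomes $h'=h(1+Bh')\le2h$, so $h^j$ increases by at most $CBh^{j+1}$. Such events have rate at most $NY$ in $\mathcal L$, and $nYh\le1$. If $G\le j$, a successful search finds an unknown arm with probability at least $1/(j+1)$. Removing an arm decreases $h$. Therefore
$$\mathcal LF\le-\frac{nYh^j}{j+1}1_{G\le j}+Ch^j1_{G\le j+1},\qquad|\mathcal RF|\le C .$$
As $h^{j-1}=h^j+nYh^j$, Lemma 1 gives $\sigma_j\le C(\sigma_{j+1}+B)$. Thus $P_1\le C(\mathrm Eh^k+B)$.

To bound $\mathrm Eh^k$, let $f$ be increasing and convex on $\{0,\dots,N\}$, and put
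$$\mathcal Tf(l)=f(l)+q_O(1-l/N)[f(l+1)-f(l)] .$$
If $d_l$ are the increments of $f$, with $d_N=d_{N-1}$, then the $l$th increment of $\mathcal Tf$ lies between $(1-q_O/N)d_l$ and $(1-q_O/N)d_{l+1}$. So $\mathcal Tf$ is also increasing and convex.

The second stage maps $N_1=l$ to a value in $[0,l]$ with mean $(1-\delta)l$. Convexity and monotonicity then give
$$\mathrm Ef(N_1)\le\delta f(0)+(1-\delta)\mathrm E\,\mathcal Tf(N_1).$$
By iteration,
$$\mathrm Ef(N_1)\le\sum_{t\ge0}\delta(1-\delta)^t\,\mathcal T^tf(0)=\mathrm Ef(N-U).$$
Here $U$ is the final value of a chain that starts at $N$, steps from $l$ to $l-1$ with probability $q_Ol/N$, and is stopped before each turn with probability $\delta$. From $l$ it reaches $l-1$ with probability $l/(l+a/(1-\delta))$. Hence
$$\Pr(U\le u)\le\prod_{u<l\le N}\frac l{l+a}\le C\Big(\frac{u+1}N\Big)^a .$$
Taking $f(l)=(1+B(N-l))^{-k}$, we obtain
$$\mathrm Eh^k\le C\sum_{l\ge0}2^{-kl}\min\{1,(2^l/n)^a\}\le Cn^{-\min(a,k)} .\qquad∎$$

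For lower bounds, we let a large arm, labelled 1, survive for a long time. We use the Pólya urn martingales
$$u_m=\frac{K_m}{K_1-1},\qquad m\ge2 .\tag{5}$$
Copying preserves the mean of $u_m$, because
$$\frac{K_m}{K_1-1}+K_1K_m\Big(\frac1{K_1}-\frac1{K_1-1}\Big)=0 .$$
Note also that $K_m\le Nu_m$.

**Proposition 3.** *Fix $M\ne a+1$ and put $\chi=\min(a,M-1)$. Then $P_0\asymp(1+n)^{-1-\chi}$ for $n\le N^{1/(2+\chi)}$.*

*Proof.* The upper bound is trivial for $n<1$. For $n\ge1$ it follows from Eq. (4) and, if $M\ge2$, from Lemma 2 with $k=M-1$.

Suppose $M-1<a$. In a block of $\lceil N/(1+n)\rceil$ turns, with probability at least $c(1+n)^{-M}$, every arm changes and no search succeeds. The block then ends with $G=0$, which proves the lower bound.

Suppose $M-1>a$. We may assume $P_0\le1/2$. By Eq. (3), with probability at least $c$ some arm has at least $cN$ agents. Start from such a state, label this arm 1, and put
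$$T=2N+\big\lceil(N/\lambda)\ln(4+4n)\big\rceil .$$
Require that arm 1 does not change in $T$ turns, and that every other arm changes both in the first $N$ turns and in the last $N$ turns. This has probability at least $c(1+n)^{-a}$, since $q/\lambda=a+O(n/N)$. Condition on any such schedule of changes.

Each $u_m$ is zero after the first change of arm $m$. From then on only searches increase its mean, and they add at most $CBT/N$ in total. So the mean number of agents who lose an arm after turn $N$ is at most $CBT$. Copying is always possible, and hence
$$\mathrm EY(t)\le e^{-\lambda(t-N)/N}+CBT/N\qquad(N\le t\le T).$$
The mean number of successful searches in the last $N$ turns is therefore at most $1/4+O(n^2\ln N/N)\le1/2$. If there is none, then $G(T)=1$. Thus $P_1\ge c(1+n)^{-a}$, and Eq. (4) completes the proof. ∎

## IV. Condensation for $N,M\to\infty$

The last argument needs an arm of macroscopic size. For fixed $M$ such an arm exists automatically. For large $M$ it is a condensation effect. Let $K_{(1)}\ge K_{(2)}\ge\cdots$ be the ranked sizes.

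**Theorem 4.** *Fix $0<\eta<1/2$ and $j\ge1$. Suppose that $N^\eta\le n\le N^{1-\eta}$ and $M\ge\eta\,n\ln N$, and put $\zeta=\ln N/\ln n$. Then*
$$\mathrm Er=q\zeta+O(1/\ln N),\tag{6}$$
$$\mathrm E\ln\frac N{1+K_{(j)}}\le C,\tag{7}$$
$$\mathrm E\ln\frac{1+K_{(j)}}{1+K_{(j+1)}}=\frac\zeta j+o(1).\tag{8}$$

By Eq. (7), for every fixed $j$ the probability that $K_{(j)}<\epsilon N$ is small when $\epsilon$ is small and $N$ is large. There are thus arbitrarily many macroscopic arms.

Summing Eq. (8) shows that the mean log size falls from rank 1 to rank $j$ by $\zeta\sum_{l<j}1/l\simeq\zeta\ln j$. In this sense the sizes obey a Zipf law with exponent $\zeta>1$, whereas the Yule distribution corresponds to the exponent $1/\gamma<1$.

Equation (6) shows where the mean field approximation fails. Although $\mathrm EN_0/\mathrm EN_1\to a$ by Eqs. (1) and (4), we have $\mathrm E(N_0/N_1;N_1>0)=a\zeta+o(1)$.

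We also need to know that the small arms carry little weight.

**Lemma 5.** *Under the assumptions of Theorem 4, suppose also that $n\le N^{1/3}$. There is a constant $s\in[1/2,1)$ such that*
$$\Pr\Big(K_{(1)}\ge cN,\ \ \sum_mK_m^s\le CN^s,\ \ G\le Cn\Big)\ge c .$$

Both statements are proved in Appendix A.

## V. Echo Chamber and Optimal Social Learning

The following picture guides the estimates. While a dominant arm survives, the uninformed agents disappear at a rate close to $q_O$. They are the only agents who search, so the supply of new arms dries up. Meanwhile the other known arms, about $n$ in number, disappear at rate $q$. None is left after about $\ln n/\min(q,q_O)$ rounds of $N$ turns. The dominant arm lasts that long with probability about $n^{-\max(1,a)}$. The next theorem confirms this estimate.

**Theorem 6.** *Let $a\ne1$, $M\ge N^{1/3}\ln N$ and $\chi=\max(1,a)$. For every fixed $\eta>0$,*
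$$P_0\asymp n^{-1-\chi}\qquad\text{for }N^\eta\le n\le N^{1/(2+\chi)} .$$
*Moreover, $P_0\ge N^{-1/3}$ for $n\le N^{1/(20\chi)}$.*

*Proof of the upper bound.* For $a>1$, use Eq. (4) and Lemma 2 with $k=\lfloor a\rfloor+1$.

For $a<1$, take $F=X^2/G$, with $F=0$ if $G=0$. If $G=1$, then $\mathcal RF=-X^2$. If $G\ge2$, then
$$-1\le\mathcal RF\le\sum_{m:K_m>0}\frac{X(X-K_m/N)}{G-1}-X^2=0 .$$
For $G\ge1$, the other terms of $\mathcal LF$ add up to at most
$$Y\Big[\frac{3X}G-\frac n2\Big(1-\frac GM\Big)\frac{X^2}{G^2}\Big]\le\frac6M+\frac9n ,$$
as one sees by separating $G\ge M/2$ from $G<M/2$. For $G=0$ they equal $n/N^2$. Lemma 1 gives $\mathrm E(X^2;G=1)\le C/n$.

With $F=1_{G\le1}$, Lemma 1 gives $\mathrm E(Y;G=1)\le C/n$. Since $X^2+Y\ge3/4$, we get $P_1\le C/n$, and Eq. (4) applies.

*Proof of the lower bounds.* Fix $s\in[1/2,1)$, and let $n\le N^{1/3}$ and $1\le z\le N$. We claim that there is a deterministic $T$ such that every initial state with
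$$K_1\ge N^{9/10},\qquad\sum_m(K_m/K_1)^s\le z,\qquad G\le z(1+n)\tag{9}$$
satisfies
$$\Pr(G(T)=1)\ge c\,[z^2(1+n)]^{-\chi}.\tag{10}$$

If $a<1$, fix $\kappa$ with $q<\kappa<\min(q_O,q/s)$. If $a>1$, put $\kappa=q_O-N^{-1/20}$. In either case, choose a constant $C_0\ge1$ with $s\kappa\le q(1-1/C_0)$. Condition on arm 1 not changing up to turn $T$, and define
$$U=\sum_{m\ge2}u_m^s,\qquad Z=Y^s+C_0U .$$

By Jensen's inequality, the first stage multiplies the mean of $Y^s$ by at most $1-s\lambda/N$, and copying does not increase the mean of $U$. Searching adds at most $BY(K_1-1)^{-s}\le N^{-11/10}Y^s$ to the mean of $U$. The second stage multiplies the mean of $U$ by $1-\delta$. By subadditivity, it adds at most $\delta U$ to the mean of $Y^s$. Consequently,
$$\begin{aligned}\mathrm E[Z(t+1)\mid K(t)]&\le\Big(1-\frac{s\lambda}N+\frac{C_0}{N^{11/10}}\Big)Y^s+\Big(1-\delta+\frac{\delta}{C_0}\Big)C_0U\\&\le e^{-s\kappa/N}Z(t),\end{aligned}$$
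where we used $\lambda=q_O-O(N^{-2/3})$. Since $Z(0)\le Cz$, the maximal inequality for supermartingales shows that, with probability at least $3/4$,
$$Y(t)\le Cz^2e^{-\kappa t/N}\qquad\text{for all }t\le T .\tag{11}$$

An arm $m\ge2$ known at time $T$ is of one of two kinds. Either it was known initially and has not changed, or it was found by search in some turn $t+1$ and has not changed since. Count only those searches for which $Y(t)$ obeys the bound in Eq. (11). Because $|\kappa-q|\ge c$, the expected count is at most
$$z(1+n)e^{-qT/N}+CBz^2\sum_{t<T}e^{-\kappa t/N-q(T-t)/N}\le Cz^2(1+n)e^{-\min(\kappa,q)T/N}.$$
Let $T$ be the smallest integer for which the right side is at most $1/4$. Then $G(T)=1$ with conditional probability at least $1/2$. Also $T=O(N\ln N)$ and $q/\min(\kappa,q)=\chi+O(N^{-1/20})$. The conditioning event therefore has probability $(1-\delta)^T\ge c[z^2(1+n)]^{-\chi}$. This proves Eq. (10).

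Now start from the stationary law and label the largest arm 1. If $N^\eta\le n\le N^{1/(2+\chi)}$, Lemma 5 gives Eq. (9) with $z=C$, with probability at least $c$. Thus $P_1\ge cn^{-\chi}$, and Eq. (4) gives $P_0\ge cn^{-1-\chi}$.

If $n\le N^{1/(20\chi)}$ and $P_0\le1/2$, Eq. (3) gives Eq. (9) with $z=C(1+n)$, with probability at least $c$. In the same way, $P_0\ge c(1+n)^{-1-3\chi}\ge N^{-1/3}$. ∎

We can now determine the optimum. A maximizer $p^*\in[0,1)$ of $\mathrm EX$ exists, because $\mathrm EX$ is positive and continuous in $p$, and $\mathrm EX\le\mathrm EG\to0$ as $p\to1$.

**Theorem 7.** *Put*
$$\chi=\begin{cases}\max(1,a)&\text{if }M\ge N^{1/3}\ln N\text{ and }a\ne1,\\ \min(a,M-1)&\text{if }M\text{ is fixed and }M\ne a+1.\end{cases}$$
*In either case, every maximizer $p^*$ satisfies*
$$N(1-p^*)\asymp N\Delta(p^*)\asymp N^{1/(2+\chi)} .$$

*Proof.* Put $\nu=N^{1/(2+\chi)}$, so that $\nu^{-1-\chi}=\nu/N$. At $n=\nu$, Eq. (2) together with Proposition 3 or Theorem 6 gives $\Delta\le C\nu/N$. Hence at $p^*$ we have $n\le C\nu$ and $P_0\le C\nu^{-1-\chi}=o(N^{-1/3})$. The lower bounds on $P_0$ then force $n\ge c\nu$. Finally, Eq. (2) gives $\Delta(p^*)\ge c\nu/N$. ∎

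In the many-arm case, $p^*$ satisfies the assumptions of Theorem 4 for a small $\eta$. The optimal collective is therefore condensed, and its exponent $\zeta$ tends to $\max(3,2+a)$.

## VI. Conclusions

We have studied the stationary state of the model of [3] when individual learning is rare. The results are as follows.

1. **Fixed $M\ne a+1$.** The optimal number of explorers has order $N^{1/(2+\min(a,M-1))}$. A second good arm already changes the square-root law of the case $M=1$.

2. **$M\ge N^{1/3}\ln N$.** This includes the limit $M=\beta N$ of [3]. The optimal number of explorers has order $N^{1/3}$ for $q_C<q_O$, and $N^{q_O/(2q_O+q_C)}$ for $q_C>q_O$.

3. **Condensed phase.** When $n=N^{\alpha+o(1)}$ with $0<\alpha<1$ and $M\ge n\ln N$, every arm of fixed rank is macroscopic. The mean logarithmic gaps follow a Zipf law with exponent $1/\alpha$. The payoff still converges to its ideal value, so $N\ll N_s$ does not by itself imply an echo chamber.

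Several problems remain. We have not determined the constant prefactors, and we expect logarithmic corrections at the excluded values of $a$. The range $1\ll M\ll N^{1/3}\ln N$ is also open. Finally, Eq. (8) concerns mean logarithms only. It would be interesting to identify the limiting joint law of the shares $K_{(j)}/N$.

## Appendix A: Condensation for $N,M\to\infty$

We work under the assumptions of Theorem 4 and put $b=\eta/4\le1/8$. Then $B\le N^{-\eta}$, $A\to q_O$ and $n/M\le C/\ln N$. By Eq. (4), $P_0\le C/n$.

The plan is to bound $\mathrm Er$ from above and from below so precisely that the two bounds force the largest arm to be macroscopic.

### 1. Smoothing

Given $K$, let $\xi_m$ be independent gamma variables with shape $K_m$ and scale one, with $\xi_m=0$ if $K_m=0$. We write $\langle\cdot\rangle$ for the average over $\xi$ given $K$, and put
$$S=\sum_m\xi_m,\qquad i(x)=\#\{m:\xi_m>x\}.$$
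Adding an agent to arm $m$ adds an independent unit exponential to $\xi_m$. In particular, $i(x)$ stochastically dominates a $\mathrm{Bin}(G,e^{-x})$ variable.

The gamma densities $f_k$ satisfy $k(f_{k+1}-f_k)=(x-k)f_k$. The right side is the derivative of the density with respect to the logarithm of the scale. Hence
$$\mathcal D\langle f(\xi)\rangle=\frac d{du}\langle f(e^u\xi)\rangle\Big|_{u=0}.\tag{A1}$$

The Chernoff exponent of a gamma variable satisfies $x-k-k\ln(x/k)\ge(\sqrt x-\sqrt k)^2$. So, given $K$, we have $S\le2N$ except with probability $e^{-cN}$. Also, except with probability $2N^{-3}$,
$$|\sqrt{\xi_m}-\sqrt{K_m}|\le2\sqrt{\ln N}\qquad\text{for all }m.\tag{A2}$$

For a function $g$ on the nonnegative integers, define
$$J_g=\Big\langle\int_1^{2N}g(i(x))\frac{dx}x\Big\rangle .$$
Then
$$\mathcal DJ_g=\langle g(i(1))-g(i(2N))\rangle,\qquad\mathcal RJ_g=J_{\tilde g},\qquad\tilde g(i)=i[g(i-1)-g(i)].\tag{A3}$$
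Since $r\le N$, replacing $i(2N)$ by zero causes only exponentially small errors below.

Let $\ell_j=J_g$ for $g=1_{i<j}$. Thus $\ell_j=\langle\ln(2N/\hat\xi_j)\rangle$, where $\hat\xi_j$ is the $j$th largest $\xi_m$, truncated to $[1,2N]$.

### 2. Balance between copying and removal

Suppose that $0\le g(i+1)-g(i)\le C(i+1)^{-1-b}$. We claim that
$$-q\,\mathrm E\,\mathcal RJ_g=\mathrm E\big[r\langle g(i(1))-g(0)\rangle\big]+O\Big(\mathrm E\frac1{\ln(G+2)}\Big)+o(1).\tag{A4}$$
As $|\mathcal RJ_g|\le C\ln N$, Lemma 1 reduces the claim to a bound on the nonnegative term $nY\mathcal SJ_g$. Since $J_g$ is increasing in $K$, the known arms contribute at most $(n/M)\mathcal DJ_g=o(1)$ to this term.

For the unknown arms, binomial domination gives
$$\langle(i(x)+1)^{-2}\rangle\le2\Big\langle\frac1{(i(x)+1)(i(x)+2)}\Big\rangle\le\frac{2e^{2x}}{(G+1)^2}.$$
By Jensen's inequality, finding an unknown arm raises $J_g$ by at most
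$$C\int_1^\infty e^{-x}\min\Big\{1,\Big(\frac{e^x}{G+1}\Big)^{1+b}\Big\}\frac{dx}x\le C\phi(G),\qquad\phi(G)=\frac1{(G+1)\ln(G+2)} .$$
Here we split the integral at $x=\ln(G+2)$. Lemma 1 with $F=\sum_{l<G}\phi(l)$ gives
$$\mathrm E[nY(1-G/M)\phi(G)]=q\,\mathrm E[1/\ln(G+1);\,G\ge1]+O(B).$$
This proves Eq. (A4).

### 3. Upper bound on the copying rate

Let $\Gamma=J_g$ for $g(i)=(i+1)^{-b}$. Applying Eq. (A4) to the function $\sum_{l=1}^il^{-1-b}$ gives
$$\mathrm E\Gamma\le\mathrm E\ell_1+C(1+\mathrm Er).$$
The function $\Gamma$ is decreasing in $K$. By Eq. (A3), $0\le\mathcal R\Gamma\le b\Gamma$, and $\mathcal D\Gamma\le-c$ when $G\ge1$.

Put $V=(n/(G+1))^b$ and $F=(1+X)V\Gamma$. Removing a known arm increases both $V$ and $\Gamma$, and multiplies $V$ by at most $1+b/G$. Thus $\mathcal R(V\Gamma)\le3bV\Gamma$. Since $\mathcal RX=-X$,
$$-V\Gamma\le\mathcal RF\le(6b-X)V\Gamma\le YV\Gamma .$$
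Finding an unknown arm multiplies $V$ by at most $1-b/(G+2)$. Therefore
$$r\mathcal DF\le AYV\Gamma-crV,\qquad nY\mathcal SF\le YV\Gamma\Big[B-\frac{bn(1-G/M)}{G+2}\Big].$$
Adding the three bounds, we get
$$\mathcal LF\le-crV+YV\Gamma\Big[1+q-\frac{bn(1-G/M)}{G+2}\Big]\le-crV+C\Gamma .$$
Indeed, the bracket is negative if $G+2\le cn$ for a small $c$, and otherwise $V\le C$. The error in Lemma 1 is $O(Bn^b\ln N)=o(1)$, so
$$\mathrm E(rV)\le C(1+\mathrm Er+\mathrm E\ell_1).\tag{A5}$$

Next take $g(i)=H_i=\sum_{l=1}^i1/l$. Then $\mathcal RJ_g=\ell_1-\ln2N$ and $\mathcal SJ_g\ge0$. Binomial domination gives
$$\langle H_{i(1)}\rangle\ge\sum_{l=1}^G\frac{1-(1-e^{-1})^l}{l}\ge\ln(G+1)-1 .$$
Lemma 1 now yields
$$\mathrm E[r(\ln(G+1)-1)]+q\,\mathrm E\ell_1\le q\ln N+C .$$
For every $\tau>0$, we have $\ln n-\ln(G+1)=b^{-1}\ln V\le\tau V+C_\tau$. Choosing $\tau$ small and using Eq. (A5), we conclude that
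$$\frac q2\,\mathrm E\ell_1+(\ln n-C)\,\mathrm Er\le q\ln N+C .\tag{A6}$$

### 4. Lower bound on the copying rate

In this subsection, define $s$ by $N^s=\Lambda\sqrt n$, where $\Lambda\ge1$ is a constant chosen below. For large $N$ we have $\eta/2\le s\le1/2-\eta/4$. Until $\Lambda$ is chosen, the constants do not depend on it. Put $\rho(x)=ne^{-x}$, $\varepsilon=\eta/192$, and
$$Q_1=\Big\langle\int_0^\infty\sqrt{i+\rho}\;d(x^s)\Big\rangle,\qquad Q_2=\Big\langle\int_0^\infty i^s\,d(x^s)\Big\rangle,$$
$$W=Q_1-\frac{Q_2}{24}-\varepsilon N^sX .$$

Since $i$ is decreasing, the derivative of $(\int_0^xi)^s$ is at most $s\,i(x)^sx^{s-1}$. Hence $Q_2\ge\langle S^s\rangle$. By Hölder's inequality,
$$N_1\le\langle S^s\rangle^s\langle S^{1+s}\rangle^{1-s}=\langle S^s\rangle(N_1+s)^{1-s}.$$
It follows that
$$Q_1\ge Q_2\ge N^sX/2,\qquad W\ge Q_1/2\ge c\sqrt n .\tag{A7}$$

*Removal.* For an integer $i\ge0$ and $z=i+\rho$, we have
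$$i(\sqrt z-\sqrt{z-1})\ge\tfrac12\sqrt z+\tfrac1{24}i^{-1/2}1_{i\ge1}-\sqrt\rho,$$
$$i\big(i^s-(i-1)^s\big)\le si^s+i^{-1/2}1_{i\ge1},$$
where the left sides are zero at $i=0$.

For the first inequality, use $\sqrt z-\sqrt{z-1}\ge\frac12z^{-1/2}+\frac18z^{-3/2}$ and $iz^{-1/2}\ge\sqrt z-\sqrt\rho$. If $\rho\le i$, then $iz^{-3/2}/8\ge i^{-1/2}/24$. If $\rho>i\ge1$, then $i^{-1/2}\le\sqrt\rho$. The second inequality follows from $1-(1-u)^s\le su+u^2$ on $[0,1]$.

In $\mathcal RW$ the terms $i^{-1/2}$ cancel. With Eq. (A7), this gives
$$\mathcal RW+\frac W2\le C\sqrt n-\Big(\frac12-s\Big)\frac{Q_2}{24}+\frac\varepsilon2N^sX\le C\sqrt n-\frac\varepsilon2N^sX .$$

*Copying.* We have $\mathcal DX=X$. By Eq. (A1), $\mathcal DQ_2=sQ_2$, and $\mathcal DQ_1\le sQ_1$ because $\rho$ is decreasing. As $rX=AY1_{G\ge1}$,
$$r\mathcal DW\le srW-\frac\varepsilon2AN^sY1_{G\ge1}.$$

*Searching.* We have $\mathcal SW\le\mathcal SQ_1$. Finding an unknown arm raises $Q_1$ by at most $\int_0^\infty e^{-x}\rho^{-1/2}d(x^s)\le C/\sqrt n$. The known arms contribute at most $\mathcal DQ_1/M\le W/M$ to $\mathcal SQ_1$. So
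$$nY\mathcal SW\le C\sqrt n+nW/M .$$

Since $X+Y=1$, the three estimates give
$$\mathcal LW\le(sr-q/2+n/M)W+C\sqrt n-c\Lambda\sqrt n\,1_{G\ge1}.$$
Choose $\Lambda\ge C/c$. By Eq. (A7) and the concavity of the logarithm,
$$\mathcal L\ln W\le\mathcal LW/W\le sr-q/2+n/M+C1_{G=0}.$$

To apply Lemma 1, note that
$$\sum_m|W(K^{-m})-W(K)|\le Q_1+Q_2+N^sX\le CW$$
and that $1\le W\le N^C$. These bounds imply $|\mathcal R\ln W|\le C\ln N$. We obtain $s\,\mathrm Er\ge q/2-C/\ln N$, and hence
$$\mathrm Er\ge q\zeta-C/\ln N.\tag{A8}$$

### 5. Proof of Theorem 4

Equations (A6) and (A8) give Eq. (6) and $\mathrm E\ell_1\le C$. Then $\mathrm E(rV)\le C$ by Eq. (A5).

Equation (A4) with $g=1_{i\ge j}$ reads
$$qj\,\mathrm E(\ell_{j+1}-\ell_j)=\mathrm E\big[r\langle1_{i(1)\ge j}\rangle\big]+O\Big(\mathrm E\frac1{\ln(G+2)}\Big)+o(1).$$
By induction, $\mathrm E\ell_j\le C$ for every fixed $j$. Since $\ell_j=\ln2N$ when $G<j$, it follows that $G\to\infty$ in probability. So the $O$ term is $o(1)$. Moreover,
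$$\langle1_{i(1)<j}\rangle\le j\langle(i(1)+1)^{-1}\rangle\le\frac{je}{G+1}\le Cn^{-b}V .$$
Therefore $\mathrm E(\ell_{j+1}-\ell_j)=\zeta/j+o(1)$.

It remains to pass from $\xi$ to $K$. The bound (A2) carries over to the ranked values. When it holds, $|\ln\hat\xi_j-\ln(1+K_{(j)})|$ is at most $C\ln\ln N$, and it is $o(1)$ if $\hat\xi_j>\sqrt N$. By Markov's inequality, $\Pr(\hat\xi_j\le\sqrt N)\le C/\ln N$. Thus
$$\mathrm E|\ln\hat\xi_j-\ln(1+K_{(j)})|=o(1),$$
which proves Eqs. (7) and (8). ∎

### 6. Proof of Lemma 5

Put $w_m=\xi_m/S$ and $w=\max_mw_m$, with $w=0$ if $G=0$. Since $\mathrm E\ell_1\le C$, we have $\mathrm Ew^2\ge c_0$ for a constant $c_0>0$.

For constants $s\in[1/2,1)$ and $L\ge1$, let $\psi=\ln\sum_mw_m^s$, with $\psi=0$ if $G=0$. Then $0\le\psi\le\ln N$. Take $F=\langle(\psi-L)_+\rangle$.

By Eq. (A1), $\mathcal DF=0$. If $N_1\ge1$, adding an agent lowers $\psi$ by at most the increase of $\ln S$, whose mean is $1/N_1$. If $N_1=0$, it leaves $\psi$ unchanged. Hence
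$$\mathrm E(nY\mathcal SF)\ge-(B/A)\mathrm Er=-o(1).$$

If $G\ge2$, removing arm $m$ changes $\psi$ by
$$\ln(1-v_m)-s\ln(1-w_m),\qquad v_m=w_m^se^{-\psi},$$
where $\sum_mv_m=\sum_mw_m=1$. For all but at most two arms, this change is at most $2(v_m+w_m)$ in absolute value. So $|\mathcal RF|\le C\ln N$.

On $\{\psi>L\}$ we have $v_m\le e^{-L}$, and the changes add up to at least $s(1+w^2/2)-(1-e^{-L})^{-1}$. There each change of $(\psi-L)_+$ is at least the corresponding change of $\psi$. On $\{\psi\le L\}$, the function $(\psi-L)_+$ cannot decrease. Lemma 1 therefore gives
$$\frac s2\,\mathrm E(w^2;\psi>L)\le\frac1{1-e^{-L}}-s+o(1).$$
Choose $s$ close to one and $L$ large, so that $\mathrm E(w^2;\psi>L)\le c_0/2$. Then $\Pr(\psi\le L)\ge c_0/2$.

By Eq. (7) and $\mathrm EG\le n/q$, we can choose $c$ and $C$ so that $K_{(1)}\ge cN$ and $G\le Cn$ hold except with probability $c_0/4$. Hence, with probability at least $c_0/5$, these two bounds hold together with $\psi\le L$, $S\le2N$ and Eq. (A2). On that event $K_m\le2\xi_m+8\ln N$. Since $n\le N^{1/3}$ and $s\ge1/2$,
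$$\sum_mK_m^s\le2e^L(2N)^s+8G\ln N\le CN^s .\qquad∎$$
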